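\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\ptr}{p_\mathrm{tr}}
\newcommand{\pip}{\pi_\mathrm{p}}
\newcommand{\pin}{\pi_\mathrm{n}}
\newcommand{\Pp}{P_\mathrm{p}}
\newcommand{\Pn}{P_\mathrm{n}}
\newcommand{\Ru}{R_\mathrm{u}}
\newcommand{\Rv}{R_\mathrm{u'}}
\newcommand{\hRu}{\widehat{R}_\mathrm{u}}
\newcommand{\hRv}{\widehat{R}_\mathrm{u'}}
\newcommand{\hRcc}{\widehat{R}_\mathrm{cc}}
\newcommand{\hgcc}{\widehat{g}_\mathrm{cc}}
\newcommand{\hr}{\widehat{r}}

\title{Corrected Classification from Two Unlabeled Datasets:\\
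A Short Proof of the Estimation Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unlabeled-unlabeled (UU) classification, the unbiased estimates of the two class-wise risks can be negative, and \emph{correction functions} are applied to them before training. Lu, Zhang, Niu and Sugiyama proved an estimation error bound for the resulting classifier by bounding the bias of the corrected estimator and then symmetrizing this nonlinear estimator around its mean. We show that neither step is needed. A correction function leaves the \emph{true} class-wise risks unchanged, so the error of the corrected estimator is bounded, on every sample, by the errors of four ordinary averages. This gives a short proof whose only external tool is one application of McDiarmid's inequality. The bias term and the assumption that the class-wise risks are bounded away from zero both disappear, and all remaining constants are the same.
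\end{abstract}

\section{Introduction}

A binary classifier can be trained without labels if two unlabeled (U) datasets with known, different class priors are available. \citet{lu19} did so by \emph{empirical risk minimization} (ERM) with an unbiased risk estimator. That estimator has negative coefficients, and flexible models can drive it below zero while overfitting. Building on the non-negative estimator of \citet{kiryo17} for positive-unlabeled (PU) learning, \citet{lu20} introduced \emph{consistent risk correction} as a remedy. Their main theoretical result, Theorem~4 of their paper, bounds the estimation error of the corrected risk minimizer.

Its proof follows the route of \citet{kiryo17}. One bounds the probability that the correction is active, deduces a bound on the bias, and then controls the uniform deviation of the corrected estimator from its own mean. The first step needs a positive lower bound on the class-wise risks of every classifier in the model. Starting from the bias remains common in the analysis of risk correction; see \citet{wang24}, \citet{su26} and the survey by \citet{wang26}.

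In this paper, we compare the corrected estimator directly with the true risk. The resulting proof has two advantages:
\begin{itemize}
\item It is short and elementary. It needs no bias analysis, ghost sample or shifted loss, and it does not use the Ledoux--Talagrand contraction theorem with absolute values. Everything except McDiarmid's inequality is proved here.
\item It gives a stronger statement. The lower bound on the class-wise risks and the bias term are removed. Closure of the model under negation is needed only to express the bound in its original form.
\end{itemize}

The ingredients are familiar, and our contribution is the shorter route through them. For the ReLU correction, the key inequality is the classical fact that projecting an estimate onto a convex set containing its target cannot increase the error. \citet{kiryo17} and \citet{lu20} already use the Lipschitz property of the correction to compare two samples, whereas we use it to compare a sample with the population. \citet{zhang25} note, in multi-class PU learning, that an outer ReLU preserves the concentration properties used in their analysis. After the key inequality, our argument is the usual Rademacher analysis of ERM \citep{mohri12,ssbd14}, which \citet{lu19} applied to the unbiased estimator.

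\paragraph{Organization}
Sec.~\ref{sec:pre} fixes the setting, Sec.~\ref{sec:main} explains the idea and states the results, and Sec.~\ref{sec:concl} concludes. Appendix~\ref{sec:proofs} contains the proofs. The complete proof of the main theorem consists of Appendices~\ref{sec:pf-key} and~\ref{sec:pf-main}.

\section{Preliminaries}
\label{sec:pre}

This section recalls the problem and the estimator of \citet{lu20}.

\subsection{Learning from two sets of U data}

Let $\Pp$ and $\Pn$ be the distributions of the positive and negative classes, with test priors $\pip$ and $\pin=1-\pip$. For a real-valued classifier $g$ and a non-negative loss $\ell$, the \emph{risk} is $R(g)=r_+(g)+r_-(g)$, where the \emph{class-wise risks} are
\[
r_+(g)=\pip\,\bE_{x\sim\Pp}[\ell(g(x),+1)]\ge0,\qquad
r_-(g)=\pin\,\bE_{x\sim\Pn}[\ell(g(x),-1)]\ge0 .
\]
The training data are independent points $x_1,\dots,x_n\sim\ptr$ and $x'_1,\dots,x'_{n'}\sim\ptr'$, where
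\[
\ptr=\theta\Pp+(1-\theta)\Pn,\qquad \ptr'=\theta'\Pp+(1-\theta')\Pn .
\]
The two datasets are ordered so that $\theta>\theta'$. The coefficients
\[
a=\frac{(1-\theta')\pip}{\theta-\theta'},\quad
b=\frac{\theta'\pin}{\theta-\theta'},\quad
c=\frac{(1-\theta)\pip}{\theta-\theta'},\quad
d=\frac{\theta\pin}{\theta-\theta'}
\]
are then non-negative, and substitution gives $a\ptr-c\ptr'=\pip\Pp$ and $d\ptr'-b\ptr=\pin\Pn$. Write $\Ru^\pm(g)$ and $\Rv^\pm(g)$ for the means of $\ell(g(x),\pm1)$ under $\ptr$ and $\ptr'$, and $\hRu^\pm(g)$ and $\hRv^\pm(g)$ for the corresponding sample averages. The class-wise risks and their unbiased estimates are thus
\begin{equation}
\label{eq:rewrite}
\begin{aligned}
r_+&=a\Ru^+-c\Rv^+, &\qquad \hr_+&=a\hRu^+-c\hRv^+,\\
r_-&=d\Rv^--b\Ru^-, & \hr_-&=d\hRv^--b\hRu^- .
\end{aligned}
\end{equation}

\subsection{Corrected risk estimator}

\begin{definition}[Consistent correction function; \citealp{lu20}]
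A consistent correction function is a Lipschitz map $f:\bR\to[0,\infty)$ that equals the identity on $[0,\infty)$.
\end{definition}

Examples are $\max\{0,t\}$ and $|t|$. Fix two such functions $f_1,f_2$ with a common Lipschitz constant $L_f$. The \emph{corrected risk estimator} is
\[
\hRcc(g)=f_1(\hr_+(g))+f_2(\hr_-(g)).
\]
Let $\hgcc$ and $g^*$ minimize $\hRcc$ and $R$, respectively, over a model $\cG$.

We keep the standing assumptions of \citet{lu20}. Every $g\in\cG$ satisfies $\|g\|_\infty\le C_g$, and on $[-C_g,C_g]$ the functions $\ell(\cdot,\pm1)$ are $L_\ell$-Lipschitz with values in $[0,C_\ell]$. As usual, the minimizers are taken to exist and the suprema to be measurable. The \emph{Rademacher complexity} of a class $\cH$ is
\[
\fR_{N,q}(\cH)=\bE\sup_{g\in\cH}\frac1N\sum_{i=1}^N\varepsilon_ig(z_i),
\]
where the points $z_i\sim q$ and the uniform signs $\varepsilon_i$ are all independent. For $0<\delta<1$, put
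\[
\chi_{n,n'}=\frac{a+b}{\sqrt n}+\frac{c+d}{\sqrt{n'}},\qquad
C_\delta=C_\ell L_f\sqrt{\frac{\ln(2/\delta)}2},\qquad
C'_\delta=C_\ell L_f\sqrt{\frac{\ln(1/\delta)}2}.
\]

\section{A Direct Analysis of Risk Correction}
\label{sec:main}

We first remove the correction from the problem by a deterministic inequality, and then state the guarantees that follow.

\subsection{Is a bias analysis really necessary?}

Since $\hRcc(g)$ is biased, it is natural to split its error at $\bE[\hRcc(g)]$. However, the true class-wise risks are non-negative, so correcting them changes nothing:
\[
R(g)=f_1(r_+(g))+f_2(r_-(g)).
\]
The estimator and its target are therefore values of \emph{the same Lipschitz function}, and it suffices to compare the arguments. Define the errors of the four sample averages by
\[
\xi_1=\hRu^+-\Ru^+,\quad \xi_2=\hRu^--\Ru^-,\quad
\xi_3=\hRv^+-\Rv^+,\quad \xi_4=\hRv^--\Rv^-,
\]
and set
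\[
D(g)=a|\xi_1(g)|+b|\xi_2(g)|+c|\xi_3(g)|+d|\xi_4(g)|.
\]

\begin{lemma}
\label{lem:key}
For every sample and every $g\in\cG$, we have $|\hRcc(g)-R(g)|\le L_fD(g)$.
\end{lemma}

The quantity $D(g)$ does not involve $f_1$ or $f_2$. In particular, we never need to know how often the correction is active.

\subsection{Theoretical analysis}

\paragraph{Bias and consistency}
We begin with a fixed classifier. This result is not used in the proof of the estimation error bound.

\begin{theorem}[Consistency and bias]
\label{thm:fixed}
Fix $g\in\cG$ and $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:fixed}
|\hRcc(g)-R(g)|\le C_\delta\,\chi_{n,n'}.
\end{equation}
If in addition $r_+(g)\ge\alpha_g>0$ and $r_-(g)\ge\beta_g>0$, then
\begin{equation}
\label{eq:bias}
0\le\bE[\hRcc(g)]-R(g)\le(L_f+1)(a+b+c+d)C_\ell\Delta_g,
\end{equation}
where
$\Delta_g=\exp\Big(-\frac{2\alpha_g^2/C_\ell^2}{a^2/n+c^2/n'}\Big)
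+\exp\Big(-\frac{2\beta_g^2/C_\ell^2}{b^2/n+d^2/n'}\Big)$.
\end{theorem}

Inequality~\eqref{eq:fixed} implies both deviation bounds in Theorem~3 of \citet{lu20}, where $\Delta_g$ enters either the bound or the failure probability. Inequality~\eqref{eq:bias} is their bias bound, included for completeness.\footnote{Their statements print the second denominator as $b^2/n'+d^2/n$. Their derivation gives $b^2/n+d^2/n'$, which is the version of \eqref{eq:bias} proved here. Our other bounds contain no such term, so they imply the original ones under either reading.}

\paragraph{Estimation error bound}
We now turn to the trained classifier. Let $\cG_0=\cG\cup\{0\}$ be the model with the zero function added. It is used only in the analysis, and $\hgcc$ and $g^*$ are still minimizers over $\cG$.

\begin{theorem}[Estimation error bound]
\label{thm:main}
For every $0<\delta<1$, with probability at least $1-\delta$,
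\begin{equation}
\label{eq:main}
R(\hgcc)-R(g^*)\le
8(a+b)L_fL_\ell\fR_{n,\ptr}(\cG_0)+8(c+d)L_fL_\ell\fR_{n',\ptr'}(\cG_0)
+2C'_\delta\,\chi_{n,n'}.
\end{equation}
If $\cG$ is closed under negation or contains the zero function, then $\cG_0$ can be replaced by $\cG$.
\end{theorem}

Theorem~4 of \citet{lu20} assumes (a) $\inf_\cG r_+\ge\alpha>0$ and $\inf_\cG r_-\ge\beta>0$, and (b) closure of $\cG$ under negation. Its conclusion is \eqref{eq:main} with $\cG$ in place of $\cG_0$ and with the additional positive term
\[
2(L_f+1)(a+b+c+d)C_\ell\Delta,
\]
where $\Delta$ is $\Delta_g$ with $\alpha,\beta$ in place of $\alpha_g,\beta_g$. Hence Theorem~\ref{thm:main} implies it at full strength. Dropping (a) also covers natural models that were excluded. With the hinge loss, for example, (a) fails whenever $\cG$ contains the constant function $1$, because $r_+(1)=0$. Table~\ref{tab:compare} compares the two proofs.

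\begin{table}[t]
\centering\small
\caption{Steps in the two proofs of the estimation error bound.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & \citet{lu20} & This paper\\
\midrule
Probability that the correction is active & Two tail bounds, using (a) & Not needed\\
Bias of $\hRcc$ & Integration over that event & Not needed\\
Removing $f_1,f_2$ & Ghost-sample decomposition & Lemma~\ref{lem:key}\\
Concentration of a supremum & McDiarmid's inequality & McDiarmid's inequality\\
Absolute values & Shifted loss, second complexity & $\xi_k(0)=0$\\
Removing the loss & Ledoux--Talagrand theorem, cited & Lemma~\ref{lem:rad}, proved\\
\bottomrule
\end{tabular}
\end{table}

The bound for deep models improves in the same way.

\begin{corollary}
\label{cor:deep}
Suppose that $\|x\|\le C_x$ for all inputs. Let $\cG$ consist of all networks $x\mapsto W_m\sigma(W_{m-1}\cdots\sigma(W_1x))$ of a given architecture with $\|W_j\|_F\le M_F(j)$, where the activation $\sigma$ is element-wise, $1$-Lipschitz and positive-homogeneous. For every $0<\delta<1$, with probability at least $1-\delta$,
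\[
R(\hgcc)-R(g^*)\le
\Big(8L_fL_\ell C_x\big(\sqrt{2m\ln2}+1\big)\prod_{j=1}^mM_F(j)+2C'_\delta\Big)\chi_{n,n'}.
\]
\end{corollary}

\section{Conclusions}
\label{sec:concl}

We gave a short proof of the estimation error bound for corrected UU classification. Because the correction fixes the true class-wise risks, one Lipschitz inequality reduces the problem to ordinary sample averages. The bias term and the positivity assumption in the original theorem came from centering the estimator at its own mean, and the bound holds without them.

\begin{thebibliography}{99}

\bibitem[Golowich et~al.(2018)]{golowich18}
N.~Golowich, A.~Rakhlin, and O.~Shamir.
Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.

\bibitem[Hoeffding(1963)]{hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

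\bibitem[Kiryo et~al.(2017)]{kiryo17}
R.~Kiryo, G.~Niu, M.~C. du~Plessis, and M.~Sugiyama.
Positive-unlabeled learning with non-negative risk estimator. In \emph{NeurIPS}, 2017. arXiv:1703.00593.

\bibitem[Ledoux and Talagrand(1991)]{ledoux91}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lu et~al.(2019)]{lu19}
N.~Lu, G.~Niu, A.~K. Menon, and M.~Sugiyama.
On the minimal supervision for training any binary classifier from only unlabeled data. In \emph{ICLR}, 2019. arXiv:1808.10585.

\bibitem[Lu et~al.(2020)]{lu20}
N.~Lu, T.~Zhang, G.~Niu, and M.~Sugiyama.
Mitigating overfitting in supervised classification from two unlabeled datasets: A consistent risk correction approach. In \emph{AISTATS}, 2020. arXiv:1910.08974.

\bibitem[McDiarmid(1989)]{mcdiarmid89}
C.~McDiarmid.
On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

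\bibitem[Meir and Zhang(2003)]{meir03}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms.
\emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem[Mohri et~al.(2012)]{mohri12}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}. MIT Press, 2012.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd14}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem[Su et~al.(2026)]{su26}
J.~Su, J.~Li, C.~Hua, and Y.~Yang.
Risk-consistent multiclass learning from random label-subset membership queries. arXiv:2605.07413, 2026.

\bibitem[Wang et~al.(2024)]{wang24}
W.~Wang, T.~Ishida, Y.-J. Zhang, G.~Niu, and M.~Sugiyama.
Learning with complementary labels revisited: The selected-completely-at-random setting is more practical. In \emph{ICML}, 2024. arXiv:2311.15502.

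\bibitem[Wang et~al.(2026)]{wang26}
W.~Wang, G.~Niu, and M.~Sugiyama.
Recent advances in weakly supervised learning: New supervision paradigms, assumption relaxations, and practical solutions. arXiv:2608.06896, 2026.

\bibitem[Zhang et~al.(2025)]{zhang25}
M.~Zhang, J.~Li, C.~Hua, and Y.~Yang.
Cost-sensitive unbiased risk estimation for multi-class positive-unlabeled learning. arXiv:2510.25226, 2025.

\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

We use the inequality of \citet{mcdiarmid89} in the following form. If $F$ is a function of independent variables, and changing the $i$th variable changes $F$ by at most $\gamma_i$, then
\begin{equation}
\label{eq:mcd}
\Pr\{F-\bE F\ge t\}\le\exp\Big(-2t^2\Big/\sum\nolimits_i\gamma_i^2\Big)\qquad\text{for all }t>0.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sec:pf-key}

We omit the argument $g$. Since $r_\pm\ge0$, we have $R=f_1(r_+)+f_2(r_-)$. The Lipschitz property and \eqref{eq:rewrite} give
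\begin{align*}
|\hRcc-R|&\le|f_1(\hr_+)-f_1(r_+)|+|f_2(\hr_-)-f_2(r_-)|\\
&\le L_f|a\xi_1-c\xi_3|+L_f|d\xi_4-b\xi_2|\le L_fD,
\end{align*}
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $(w_k)=(a,b,c,d)$ and $(n_k)=(n,n,n',n')$. Put $Y_k=\sqrt{n_k}\,\xi_k(g)/C_\ell$ and $\rho_k=w_k/(\chi_{n,n'}\sqrt{n_k})$, so that $\sum_k\rho_k=1$ and $D(g)=C_\ell\chi_{n,n'}\sum_k\rho_k|Y_k|$.

The lemma of \citet{hoeffding63} states that a centered variable $X$ with values in an interval of length $s$ satisfies $\bE e^{\lambda X}\le e^{\lambda^2s^2/8}$ for all real $\lambda$. Each $Y_k$ is a sum of $n_k$ independent such variables with $s=1/\sqrt{n_k}$. Hence $\bE e^{\lambda|Y_k|}\le\bE e^{\lambda Y_k}+\bE e^{-\lambda Y_k}\le2e^{\lambda^2/8}$. For $t>0$ and $\lambda=4t$, Markov's inequality and convexity of the exponential yield
\[
\Pr\{D(g)>C_\ell\chi_{n,n'}t\}\le e^{-\lambda t}\sum_k\rho_k\bE e^{\lambda|Y_k|}\le2e^{-2t^2}.
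\]
Taking $t=\sqrt{\ln(2/\delta)/2}$ and applying Lemma~\ref{lem:key} proves \eqref{eq:fixed}.

For \eqref{eq:bias}, we follow \citet{lu20}. We have $0\le f_j(t)-t\le(L_f+1)|t|\mathbf 1\{t<0\}$ for $j=1,2$. Also, $\bE\hr_\pm=r_\pm$ and $|\hr_\pm|\le(a+b+c+d)C_\ell$. Therefore
\[
0\le\bE[\hRcc]-R\le(L_f+1)(a+b+c+d)C_\ell\big(\Pr\{\hr_+<0\}+\Pr\{\hr_-<0\}\big).
\]
Apply \eqref{eq:mcd} to $-\hr_+$ with $t=\alpha_g$ and $\sum_i\gamma_i^2=C_\ell^2(a^2/n+c^2/n')$, and to $-\hr_-$ with $t=\beta_g$ and $\sum_i\gamma_i^2=C_\ell^2(b^2/n+d^2/n')$. The two probabilities then sum to at most $\Delta_g$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:pf-main}

The next lemma is standard and is usually obtained by symmetrization followed by contraction \citep[Chapter~26]{ssbd14}. The contraction principle goes back to \citet{ledoux91}, and its one-sided form has an elementary proof that treats one point at a time \citep{meir03,mohri12}. We arrange that argument so that it performs both steps at once.

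\begin{lemma}
\label{lem:rad}
Let $\cH$ be a class of functions with values in $[-C_g,C_g]$, and let $\phi$ be $L$-Lipschitz on this interval. Let $z,z_1,\dots,z_N\sim q$ be independent, and put $\mu_g=\bE\phi(g(z))$. Then
\[
\bE\sup_{g\in\cH}\frac1N\sum_{i=1}^N\big(\phi(g(z_i))-\mu_g\big)\le2L\,\fR_{N,q}(\cH).
\]
\end{lemma}

\begin{proof}
For any bounded family of numbers $(u_g)_{g\in\cH}$ and an independent uniform sign $\varepsilon$,
\begin{align*}
2\,\bE\sup_g\big[u_g+\phi(g(z))-\mu_g\big]
&\le\bE\sup_g\big[u_g+2\phi(g(z))\big]+\sup_h\big[u_h-2\mu_h\big]\\
&\le\bE\sup_{g,h}\big[u_g+u_h+2\phi(g(z))-2\phi(h(z))\big]\\
&\le\bE\sup_{g,h}\big[u_g+u_h+2L|g(z)-h(z)|\big]\\
&=2\,\bE\sup_g\big[u_g+2L\varepsilon g(z)\big].
\end{align*}
The second line uses $\sup\bE\le\bE\sup$. For the last line, symmetry in $g$ and $h$ lets us drop the absolute value, and the supremum then splits into the terms for $\varepsilon=+1$ and $\varepsilon=-1$.

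Apply this for $i=1,\dots,N$ in turn, conditioning on all variables except $(z_i,\varepsilon_i)$ and taking
\[
u_g=\sum_{j<i}2L\varepsilon_jg(z_j)+\sum_{j>i}\big(\phi(g(z_j))-\mu_g\big).
\]
Step $i$ replaces $\phi(g(z_i))-\mu_g$ by $2L\varepsilon_ig(z_i)$ without decreasing the expected supremum. Dividing by $N$ gives the claim.
\end{proof}

We now prove the theorem. Let $S=\sup_{g\in\cG}D(g)$. By Lemma~\ref{lem:key} and the definition of $\hgcc$,
\begin{equation}
\label{eq:erm}
R(\hgcc)\le\hRcc(\hgcc)+L_fS\le\hRcc(g^*)+L_fS\le R(g^*)+2L_fS.
\end{equation}

Changing one $x_i$ changes every $D(g)$, and hence $S$, by at most $(a+b)C_\ell/n$. For one $x'_j$ the bound is $(c+d)C_\ell/n'$. The squares of these $n+n'$ bounds sum to at most $C_\ell^2\chi_{n,n'}^2$. By \eqref{eq:mcd}, with probability at least $1-\delta$,
\begin{equation}
\label{eq:conc}
S\le\bE S+C_\ell\,\chi_{n,n'}\sqrt{\ln(1/\delta)/2}.
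\end{equation}

The loss of the zero function does not depend on $x$, so $\xi_k(0)=0$ for each $k$. Both $\sup_{\cG_0}\xi_k$ and $\sup_{\cG_0}(-\xi_k)$ are therefore non-negative, and
\[
\sup_\cG|\xi_k|\le\sup_{\cG_0}\xi_k+\sup_{\cG_0}(-\xi_k).
\]
Apply Lemma~\ref{lem:rad} to these two terms with $\cH=\cG_0$ and $\phi=\pm\ell(\cdot,y)$, where $y$ is the label in $\xi_k$. Summing over $k$ with weights $a,b,c,d$ gives
\begin{equation}
\label{eq:mean}
\bE S\le4(a+b)L_\ell\fR_{n,\ptr}(\cG_0)+4(c+d)L_\ell\fR_{n',\ptr'}(\cG_0).
\end{equation}
Substituting \eqref{eq:conc} and \eqref{eq:mean} into \eqref{eq:erm} proves \eqref{eq:main}.

Finally, if $\cG$ is closed under negation or contains $0$, then $\sup_{g\in\cG}\sum_i\varepsilon_ig(z_i)\ge0$ for all points and signs. Adding the zero function does not change this supremum, so $\fR_{N,q}(\cG_0)=\fR_{N,q}(\cG)$. \qed

\subsection{Proof of Corollary~\ref{cor:deep}}

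Taking $W_m=0$ shows that $\cG_0=\cG$. Under the stated assumptions, Theorem~1 of \citet{golowich18} gives
\[
\fR_{N,q}(\cG)\le\frac{C_x\big(\sqrt{2m\ln2}+1\big)\prod_{j=1}^mM_F(j)}{\sqrt N}
\]
for every distribution $q$ on $\{x:\|x\|\le C_x\}$. Insert this into \eqref{eq:main} with $(N,q)=(n,\ptr)$ and $(n',\ptr')$. \qed

\end{document}
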